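\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\absnorm}[1]{\big\|\,|#1|\,\big\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Label Complexity of Active Statistical Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active inference chooses which labels to collect in order to form a confidence interval for a given parameter. We ask how many labels it needs for one coefficient of a possibly misspecified regression with $d$ covariates. For well-conditioned convex losses, we show that the answer is governed by one quantity computed from the unlabeled data, the \emph{cancellation number} of the hat matrix. It bounds the label complexity of every design from above and from below, up to polynomial factors and a change of accuracy. Labeling points independently always takes at least order $\sqrt d$ labels when leverages are at most $1/2$, whatever the sampling rule. A dependent batch can be exponentially cheaper: at fixed accuracy, $\mathrm{polylog}(d)$ labels suffice for every two-way fixed-effects or pairwise-comparison design. In general, such savings are impossible. For logistic regression, and every other non-quadratic generalized linear model with bounded curvature, one coefficient can require order $d/(\eps^2\log d)$ sequentially chosen labels at accuracy $\eps$. Up to the logarithm, this is the cost of learning the whole model.
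\end{abstract}

\section{Introduction}

In many studies, covariates and machine-learning predictions are plentiful, while reliable labels must be bought one at a time. The \emph{active inference} method of Zrnic and Cand\`es \cite{zc} spends a labeling budget on a specific inferential question. In its batch form, it flips an independent coin for each data point and uses the collected labels to correct the predictions. An oracle rule for the coins minimizes the asymptotic variance of the coefficient of interest.

That variance has no explicit dependence on the number of covariates. This suggests that inference should be much cheaper than learning: estimating $d$ coefficients to Euclidean error $\eps$ takes order $d/\eps^2$ labels, whereas the variance formula asks for order $1/\eps^2$. For least squares the suggestion is correct. For other losses, the formula presumes that the remaining coefficients have already been estimated well. A regression with an effect for every rater and every item can easily have more coefficients than the budget has labels. When can we infer one coefficient without learning the model, and how should we then choose the labels?

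We answer this question design by design. Let $\Pi$ be the hat matrix of the unlabeled data, let $|B|$ denote the entrywise absolute value of a matrix $B$, and let $\|\cdot\|$ be the spectral norm. Define the \emph{cancellation number}
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)=\min\Big\{\absnorm{B} : B=B^\top,\ \|B-\Pi\|\le\eps\Big\}.
\end{equation}
It is the value of a convex program that involves no labels. Our main result is that the number $N(\eps)$ of labels needed for an interval of half-width $\eps$, over all sampling strategies and estimators, satisfies
\begin{equation}\label{eq:main}
N(c\eps^3)\ \ge\ c\,\eps^2\sqrt{\Lambda(\eps)}\qquad\text{and}\qquad N(\eps)\ \le\ \big(2+\Lambda(c\eps)\big)^{C\log(1/\eps)}.
\end{equation}
The constants depend only on the condition number of the loss. Thus dimension-free inference is possible at every accuracy exactly when the cancellation number is bounded at every accuracy.

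The upper bound is attained by a single batch of \emph{dependent} labeling decisions, while the lower bound allows each decision to depend on all earlier labels. The dependence is essential. Independent decisions need polynomially many labels in $d$, even on designs where $\Lambda$ is constant or polylogarithmic. At the other extreme, we show that among generalized linear models with bounded curvature, least squares is the only one for which inference is always polynomially cheaper than learning.

The bounds \eqref{eq:main} determine how the label complexity grows with the dimension at fixed accuracy, up to a polynomial. They do not give the sharp dependence on $\eps$ for each design, and we have not optimized the algorithm for practical use.

\section{Problem description}

We observe covariates $x_1,\dots,x_n$, the rows of a matrix $X$ of rank $d\ge1$, together with predictions $f\in\R^n$ from a black-box model. Let $V\subseteq\R^n$ be the column space of $X$ and $\Pi$ the orthogonal projection onto $V$. The labels $y\in\R^n$ are fixed and unobserved, and they need not follow any model. We are interested in the M-estimate that a fully labeled pool would give,
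\[
\theta^*\in\argmin_\theta\ \frac1n\sum_{i=1}^n\ell_i(x_i^\top\theta,y_i),\qquad \eta^*=X\theta^*.
\]
The losses are known and may depend on $i$, for instance through an offset. We write $g_i(t,y)=\partial_t\ell_i(t,y)$ for the scores.

\begin{assumption}[Well-conditioned loss]\label{ass:loss}
For a fixed $\kappa>1$, all $t\ne t'$, and all $y,y'$,
\[
1\le\frac{g_i(t,y)-g_i(t',y)}{t-t'}\le\kappa,\qquad |g_i(t,y)-g_i(t,y')|\le\kappa|y-y'|.
\]
\end{assumption}

The target of inference is $\beta^*=\ip{a}{\eta^*}/\sqrt n$ for a given unit vector $a\in V$. Every estimable linear combination of the coefficients has this form after scaling. In particular, let $a$ be the normalized residual from regressing one covariate on the others. Then $\beta^*$ is the coefficient of that covariate, in units where the residual has mean square one.

\begin{example}[Least squares]\label{ex:ls}
If $g_i(t,y)=t-y$, then $\beta^*=\ip{a}{y}/\sqrt n$. Label point $i$ with probability $\min\{1,n_ba_i^2\}$ and weight $y_i-f_i$ by the inverse probability. This gives an unbiased estimate with variance at most $\|y-f\|^2/(n\,n_b)$, on every design.
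\end{example}

\begin{example}[Logistic regression]\label{ex:logit}
Let $\ell_i(t,y)=\psi(t)-yt$ with $\psi(t)=\log(1+e^t)$, and suppose that the fitted log-odds $\eta_i^*$ lie in $[-t_0,t_0]$. Continuing $\psi'$ linearly outside this interval and dividing the loss by $\psi''(t_0)$ leaves $\eta^*$ unchanged. Assumption~\ref{ass:loss} then holds with $\kappa=1/\psi''(t_0)$.
\end{example}

\begin{example}[Expectile regression]\label{ex:expectile}
The asymmetric squared loss has score $g_i(t,y)=(t-y)+(\kappa-1)(t-y)_+$.
\end{example}

We distinguish three nested classes of labeling strategies. In each, the estimator is arbitrary.
\begin{itemize}
\item An \emph{independent} strategy fixes probabilities $\pi_i$ and labels the points independently. This includes batch active inference \cite{zc} with any sampling rule.
\item A \emph{batch} strategy draws the set of labeled points from any distribution, before seeing a label.
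\item A \emph{sequential} strategy may choose each point, and decide when to stop, using all labels seen so far.
\end{itemize}
A strategy has \emph{accuracy} $\eps$ and \emph{budget} $n_b$ if the following holds whenever $\frac1n\|y-f\|^2\le1$: it collects at most $n_b$ labels in expectation, and its interval $[\hat\beta-\eps,\hat\beta+\eps]$ covers $\beta^*$ with probability at least $0.9$. The condition on $y-f$ is automatic if labels and predictions lie in $[0,1]$.

The \emph{label complexity} $N(\eps)$ of the design $X$ is the infimum of the budgets with which accuracy $\eps$ can be attained sequentially, for every loss satisfying Assumption~\ref{ass:loss}, every $f$, and every $a$. The strategy may depend on all three. We define $N_{\rm batch}$ and $N_{\rm ind}$ in the same way, so that $N\le N_{\rm batch}\le N_{\rm ind}$. Throughout, $\eps\in(0,1/2]$. The positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $\kappa$.

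\section{Related work}

Active inference \cite{zc} builds on prediction-powered inference \cite{ppi}. Later work optimizes the sampling rule \cite{opal}, samples without replacement \cite{proactive} or in several waves \cite{kluger}, and treats U-statistics \cite{ustat}. These methods aim to reduce the variance of a low-dimensional target. We study budgets that are too small to estimate the nuisance parameters, a design version of the incidental parameter problem of Neyman and Scott \cite{neyman}.

Active regression asks for a fit of the whole model, and its label complexity is at least linear in the dimension \cite{chenprice,litai}. Closer to our question are results that estimate a functional with fewer labels than learning requires. Kong and Valiant \cite{kong} and Chen, Liu and Mukherjee \cite{clm} do so from passive samples, under distributional assumptions. Backurs, Blum and Gupta \cite{backurs} do so by active queries for Lipschitz regression on the line. Balcan et al.\ \cite{balcan} characterize the label complexity of active property testing. We are not aware of an earlier characterization for M-estimation in terms of the design matrix.

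Several of our tools are borrowed. Solving a linear system by random walks goes back to von Neumann and Ulam \cite{forsythe}; see \cite{andoni} for sublinear-time versions. Our recursion is a multilevel Picard iteration in the sense of E et al.\ \cite{mlp}. The quantity $\absnorm{B}$ is the regular norm of operator theory, where approximation by regular operators and the associated duality are well studied \cite{arendt,pisier}. Stahlke \cite{stahlke} uses the same norm to bound the cost of sampling products of matrices. Our Gaussian lower bound follows the approach of Aaronson and Ambainis \cite{aa} to the Forrelation problem. The priors in Theorem~\ref{thm:glm} are Fourier analogues of the moment-matching priors used for nonsmooth functionals \cite{lns,cailow}. The application to graphs rests on a theorem of Schild, Rao and Srivastava \cite{srs}.

\section{Warm-up: logistic regression with group effects}\label{sec:warmup}

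Suppose that the pool consists of $d$ large groups of equal size, and that we fit a logistic regression with one effect per group. Let $p_j\in[1/4,3/4]$ be the fraction of positive labels in group $j$. For constant $a$, the target is the average log-odds,
\[
\beta^*=\frac1d\sum_{j=1}^d\log\frac{p_j}{1-p_j}.
\]
There is a simple batch strategy. Draw $O(1/\eps^2)$ groups, label $O(1/\eps^2)$ random points in each, clip the observed frequencies to $[1/4,3/4]$, and average their log-odds. Its cost does not depend on $d$.

No independent strategy comes close. Fix an integer $k$. Since the log-odds is not a polynomial, there are two distributions on $[1/3,2/3]$ with the same first $k-1$ moments and different mean log-odds. Under any sampling rule with budget $n_b$, at least half of the groups expect at most $2n_b/d$ labels. Draw the rates of these groups from the first distribution or from the second, give the other groups rate $1/2$, and generate the labels by coin flips. With many large groups, $\beta^*$ differs by a constant between the two scenarios. Yet the data have the same law unless one of these groups receives $k$ labels, which has probability at most $d(2n_b/d)^k$. A small enough constant accuracy therefore costs order $d^{1-1/k}$ labels.

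The batch strategy works because, once it has picked a point, it also labels the points that determine the fitted value there. These are found from the hat matrix, whose $i$th row is the uniform distribution on the group of $i$. In a general design, the rows of $\Pi$ have entries of both signs, and cancellation between them makes sampling expensive. The number \eqref{eq:Lambda} measures how much cancellation remains after the best small change to $\Pi$.

\section{Batch inference with dependent sampling}\label{sec:batch}

Let $\eta^f$ be the fitted values obtained by using the predictions in place of the labels. We estimate the correction $u^*=\eta^*-\eta^f$. The first-order conditions for the two fits give
\begin{equation}\label{eq:fixed}
u^*=\Pi\varphi(u^*),\qquad\text{where}\quad \varphi(u)_i=u_i-\frac1\kappa\Big(g_i(\eta^f_i+u_i,y_i)-g_i(\eta^f_i,f_i)\Big).
\end{equation}
The map $\varphi$ is a contraction, and its $i$th coordinate involves only the label $y_i$. We iterate \eqref{eq:fixed} with $\Pi$ replaced by sparse random matrices.

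\paragraph{Sampling neighbors}
Let $B$ be a symmetric approximation of $\Pi$ and put $\lambda=1+\absnorm{B}$. The vector $w=(\lambda I-|B|)^{-1}\one$ is positive and satisfies $|B|w\le\lambda w$ entrywise. Set $p_{ij}=|B_{ij}|w_j/(|B|w)_i$. A \emph{sketch of $B$ with $s$ draws} is the random matrix $\hat B$ defined by
\[
(\hat Bv)_i=\frac1s\sum_{r=1}^s\frac{B_{ij_r}}{p_{ij_r}}\,v_{j_r},
\]
where for each row $i$ the indices $j_1,\dots,j_s$ are drawn independently from $(p_{ij})_j$. Zero rows of $B$ are left at zero.

\paragraph{The estimator}
Algorithm~\ref{alg:batch} applies sketches to the increments of the iteration. Early increments are large but cheap to evaluate, so they receive many draws. Late increments are small and receive few. The random indices form trees rooted at $i_1,\dots,i_m$, and only the points in these trees are labeled. All indices can be drawn before any label is seen.

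\begin{algorithm}[t]
\caption{Batch inference with dependent sampling}\label{alg:batch}
\begin{algorithmic}[1]
\Require design $X$, predictions $f$, losses $\ell_i$, unit vector $a\in V$, accuracy $\eps$
\State Let $B$ attain $\Lambda(\delta)$ for $\delta=\eps/(8\kappa^2)$, and let $\lambda=1+\Lambda(\delta)$
\State Set $b=\lceil(24\kappa\lambda)^2\rceil$, $K=\lceil2\kappa\log(4\kappa/\eps)\rceil$, $m=\lceil16\kappa^2/\eps^2\rceil$
\State For $0\le l<k\le K$, draw independent sketches $\hat B^{k,l}$ of $B$ with $b^{k-l}$ draws
\State Draw $i_1,\dots,i_m$ independently from the distribution $(a_i^2)_{i}$
\State Define $U_0=0$, $D_0=\varphi(0)$, and for $k\ge1$, $U_k=\sum_{l<k}\hat B^{k,l}D_l$ and $D_k=\varphi(U_k)-\varphi(U_{k-1})$
\State Collect the labels needed to evaluate $(U_K)_{i_1},\dots,(U_K)_{i_m}$
\State Return $\hat\beta=n^{-1/2}\big(\ip{a}{\eta^f}+\frac1m\sum_{r=1}^m(U_K)_{i_r}/a_{i_r}\big)$
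\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for batch inference]\label{thm:upper}
Algorithm~\ref{alg:batch} collects at most $(2+\Lambda(c\eps))^{C\log(1/\eps)}$ labels. For every $y\in\R^n$,
\[
\E(\hat\beta-\beta^*)^2\le\eps^2\cdot\frac1n\sum_{i=1}^n(y_i-f_i)^2.
\]
Consequently, $N_{\rm batch}(\eps)\le(2+\Lambda(c\eps))^{C\log(1/\eps)}$ for every design.
\end{theorem}

As in prediction-powered inference, the error is proportional to that of the predictions. The labeled set depends on the loss only through $\kappa$.

\section{Limits of sequential inference}

Sequential strategies can search the pool for informative points and retrain the predictive model along the way. We now show that they still cannot overcome a large cancellation number.

\paragraph{General M-estimation}
The following converse holds for every design.

\begin{theorem}[Lower bound for sequential inference]\label{thm:lower}
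For every design, $N(c\eps^3)\ge c\,\eps^2\sqrt{\Lambda(\eps)}$. The same lower bound holds for the expectile loss alone once every row of $X$ is repeated $\lceil C/\eps\rceil$ times.
\end{theorem}

The proof uses the dual of the program \eqref{eq:Lambda} to build two Gaussian label distributions. Their covariances are close entry by entry, which makes them hard to distinguish. Their least-squares fits have different variances, and a kink in the score turns this difference into a shift of the target. Theorems~\ref{thm:upper} and~\ref{thm:lower} immediately give the characterization.

\begin{cor}\label{cor:char}
Along any sequence of designs, $N(\eps)$ is bounded for every fixed $\eps$ if and only if $\Lambda(\eps)$ is bounded for every fixed $\eps$. The same holds with ``bounded'' replaced by ``polylogarithmic in $d$'' or by ``$d^{o(1)}$'', and with $N$ replaced by $N_{\rm batch}$.
\end{cor}

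One might hope for a fixed power of $\Lambda$ in Theorem~\ref{thm:upper}. This is impossible, because cancellation can compound over the steps of the iteration.

\begin{prop}\label{prop:exponent}
For all $L\ge C$ and $\eps\le c$, some design has $\Lambda(0)\le L$ and $N(\eps)\ge L^{c\log(1/\eps)}$.
\end{prop}

\paragraph{Generalized linear models}
Next we fix the loss and ask about the hardest design. Here we obtain the dependence on both $d$ and $\eps$, up to one logarithm. We state the result for the population target of \cite{zc}, the minimizer $\theta^*$ of
\[
\cL(\theta)=\E\big[\psi(x^\top\theta)-Yx^\top\theta\big],
\]
where $(x,Y)$ is now random and $x\in\R^d$. The strategy knows the law of $x$ and may request a fresh label at any point of its support. It can therefore simulate an i.i.d.\ pool of any size.

Let $\psi$ be twice continuously differentiable with $0<\psi''\le1$, and let $Y$ take the two values $\psi'(0)\pm2\psi''(0)$. For logistic regression these are $0$ and $1$. Put $\mu=\frac14\min_{|t|\le4}\psi''(t)$. We call a distribution \emph{regular} if $\E[xx^\top]\preceq2I$, if $\nabla^2\cL\succeq\mu I$ on the unit ball, and if $\theta^*$ lies in that ball.

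\begin{theorem}[Inference can be as hard as learning]\label{thm:glm}
The following hold with constants that depend only on $\psi$.
\begin{enumerate}
\item[(a)] For every regular distribution, $Cd/\eps^2$ uniformly sampled labels give $\|\hat\theta-\theta^*\|\le\eps$ with probability $0.9$. If $\psi$ is quadratic, $C/\eps^2$ labels suffice for $\theta_1^*$.
\item[(b)] Suppose that $\psi$ is not quadratic, $d\ge C$, and $\eps\le c$. Then there is a law of $x$ with the following property. Every sequential strategy that estimates $\theta_1^*$ within $\eps$ with probability $0.9$, for all regular distributions with this marginal, has a budget of at least
\[
\frac{c\,d}{\eps^2\log d}.
\]
\end{enumerate}
\end{theorem}

On regular distributions, the labeling term in the asymptotic variance of \cite{zc} is $O(1/n_b)$, even with uniform sampling and constant predictions. That formula can thus understate the required budget by a factor of order $d/\log d$. This does not contradict the central limit theorem, since the hard distribution depends on $\eps$. Its covariates satisfy $\|x\|^2\le Cd/\eps^2$, so at constant accuracy the lower bound needs no unusually large covariates.

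\section{Limits of independent sampling rules}

The oracle rule of \cite{zc} optimizes the marginal labeling probabilities. In the warm-up, no choice of these probabilities could replace dependence between the decisions. This holds far more generally.

\begin{theorem}[Lower bound for independent sampling]\label{thm:ind}
Every design with leverages $\Pi_{ii}\le1/2$ has $N_{\rm ind}(c)\ge c\sqrt d$.
\end{theorem}

Some condition on the leverages is needed: if $X=I$, each fitted value depends on a single label and the target is an ordinary weighted sum.

\section{Applications}

We now bound the cancellation number of several standard designs. A \emph{factor} is a categorical covariate with one effect per level.

\begin{prop}\label{prop:designs}
The following hold with absolute constants.
\begin{enumerate}
\item[(a)] Always $\Lambda(0)\le\sqrt d$. Adding $k$ arbitrary covariates increases $\Lambda(\eps)$ by at most $\sqrt k$.
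\item[(b)] With one factor, $\Lambda(0)=1$.
\item[(c)] With two factors, or with pairwise comparisons $x_i=e_{u_i}-e_{v_i}$, we have $\Lambda(0)\le C\log^2(2d)$, whichever pairs occur in the pool.
\item[(d)] With any number of factors in a full factorial pool and main effects only, $\Lambda(\eps)\le2/\eps$.
\item[(e)] There are three-factor designs of arbitrarily large rank with $\Lambda(1/8)\ge c\sqrt{d/\log d}$.
\end{enumerate}
\end{prop}

\paragraph{Stratified and factorial studies}
By (a), (b) and Theorem~\ref{thm:upper}, a treatment coefficient adjusted for any number of strata can be inferred with $\eps^{-C}$ labels. By (d), the cost also stays bounded in a full factorial pool, regardless of the numbers of factors and levels.

\paragraph{Raters, items, and comparisons}
Consider a logistic regression with rater effects, item effects, and a treatment indicator, or a Bradley--Terry model with a covariate for presentation order. Suppose that the fitted log-odds are bounded, as in Example~\ref{ex:logit}. By (a) and (c), the coefficient of interest can be inferred with
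\[
(C\log 2d)^{C\log(1/\eps)}
\]
labels. We assume nothing about which raters see which items, and the model may be misspecified. Together with Theorem~\ref{thm:ind}, this gives an exponential gap between $N_{\rm batch}$ and $N_{\rm ind}$ on every such design with leverages at most $1/2$.

\paragraph{A third factor}
By (e) and Theorem~\ref{thm:lower}, a third factor can raise the label complexity to a power of $d$, even for sequential strategies. Two is therefore the largest number of factors for which every pool admits inference with polylogarithmically many labels.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $r=\|y-f\|$. By Assumption~\ref{ass:loss}, $\varphi$ is $(1-1/\kappa)$-Lipschitz and $\|\varphi(0)\|\le r$. Equation \eqref{eq:fixed} gives $\|u^*\|\le\|\varphi(u^*)\|\le r+(1-1/\kappa)\|u^*\|$. Hence both $\|u^*\|$ and $\|\varphi(u^*)\|$ are at most $\kappa r$.

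A sketch with $s$ draws has mean $B$. Using $|B|w\le\lambda w$ twice, together with the symmetry of $B$,
\begin{equation}\label{eq:sketch}
\E\|(\hat B-B)v\|^2\le\frac1s\sum_{i,j}(|B|w)_i\frac{|B_{ij}|v_j^2}{w_j}\le\frac\lambda s\sum_j\frac{(|B|w)_j}{w_j}v_j^2\le\frac{\lambda^2}{s}\|v\|^2.
\end{equation}

Write $\|U\|_{L^2}=(\E\|U\|^2)^{1/2}$. Put $\gamma=1-1/(2\kappa)$ and $E_k=\kappa r(\gamma^k+2\kappa\delta)$. Then $E_k=\gamma E_{k-1}+\delta\kappa r$ and $E_{k-1}\le2E_k$. We show by induction that
\[
\|U_k-u^*\|_{L^2}\le E_k.
\]
This holds for $k=0$. If it holds for all indices below $k$, then $\|D_l\|_{L^2}\le3E_l\le3\cdot2^{k-1-l}E_{k-1}$ for $l<k$. The sketches $\hat B^{k,l}$ are independent of $D_0,\dots,D_{k-1}$, and these increments sum to $\varphi(U_{k-1})$. By \eqref{eq:sketch},
\[
\|U_k-B\varphi(U_{k-1})\|_{L^2}\le\sum_{l<k}\frac{\lambda\|D_l\|_{L^2}}{b^{(k-l)/2}}\le\frac{3\lambda E_{k-1}}2\sum_{j\ge1}\Big(\frac2{\sqrt b}\Big)^j\le\frac{6\lambda E_{k-1}}{\sqrt b}\le\frac{E_{k-1}}{4\kappa}.
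\]
Since $\|B\|\le1+\delta$ and $\delta\le1/(4\kappa)$, we also have
\[
\|B\varphi(U_{k-1})-\Pi\varphi(u^*)\|_{L^2}\le(1+\delta)\Big(1-\frac1\kappa\Big)E_{k-1}+\delta\kappa r\le\Big(1-\frac3{4\kappa}\Big)E_{k-1}+\delta\kappa r.
\]
Adding the two bounds completes the induction.

Our choices of $K$ and $\delta$ give $E_K\le\eps r/2$, and so $\|U_K\|_{L^2}\le2\kappa r$. Given the sketches, the average in the last line of the algorithm has mean $\ip{a}{U_K}$ and variance at most $\|U_K\|^2/m$. Therefore
\[
\sqrt n\,\|\hat\beta-\beta^*\|_{L^2}\le E_K+2\kappa r/\sqrt m\le\eps r.
\]

It remains to count labels. Let $n_k$ be the largest number needed for one coordinate of $U_k$, with $n_0=n_{-1}=0$. Then $n_k\le\sum_{l<k}b^{k-l}(1+n_l+n_{l-1})$. By induction, $n_k\le3b^k\sum_{l<k}4^l\le(4b)^k$. The total is at most $m(4b)^K$, which has the stated form. Running the algorithm with $\eps/4$ and applying Chebyshev's inequality gives the bound on $N_{\rm batch}$. \qed

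\subsection{Proof of Theorem \ref{thm:lower}}

Assumption~\ref{ass:loss} is preserved when labels, fitted values and scores are rescaled together. Dividing by $\sqrt n$, we may therefore take the target to be $F(y)=\ip{a}{\eta^*}$ and the constraint to be $\|y-f\|\le1$. We set $f=0$. We write $\E_0$ and $\E_1$ for expectations under $y\sim\cN(0,\Sigma_0)$ and $y\sim\cN(0,\Sigma_1)$. The proof has four steps.

\begin{lemma}[Dual certificate]\label{lem:dual}
If $0<L<\Lambda(\eps)$, there are a positive diagonal matrix $W$ and matrices $\Sigma_0,\Sigma_1\succeq W^2$, each of trace at most $2$, such that
\[
\tr\Pi(\Sigma_1-\Sigma_0)\ge\eps\qquad\text{and}\qquad|(\Sigma_1-\Sigma_0)_{ij}|\le W_{ii}W_{jj}/L\quad\text{for all }i,j.
\]
\end{lemma}

\begin{proof}
In the space of symmetric matrices, $\Pi$ lies outside the compact convex set $\{B+E:\absnorm{B}\le L,\ \|E\|\le\eps\}$. Let $\mathcal A$ be the set of symmetric, entrywise nonnegative matrices of spectral norm at most one. Separation gives a symmetric $Z$ of nuclear norm one with
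\[
1\ge\tr\Pi Z>\eps+L\max_{A\in\mathcal A}\ip{A}{|Z|}.
\]
Add a small positive constant to every entry of $|Z|$. The resulting matrix $Z'$ still has $\ip{A}{Z'}\le1/L$ for all $A\in\mathcal A$.

Minimize $\|w\|^2$ over positive vectors with $w_iw_j\ge Z'_{ij}$ for all $i,j$. The minimum is attained, and in the variables $\log w_i$ the problem is convex with linear constraints. Thus there are multipliers $\nu_{ij}=\nu_{ji}\ge0$, supported on the tight constraints, with $w_i^2=\sum_j\nu_{ij}$. The matrix $A_{ij}=\nu_{ij}/(w_iw_j)$ satisfies $Aw=w$, so $A\in\mathcal A$ by the Perron--Frobenius theorem. It follows that
\[
\|w\|^2=\sum_{i,j}\nu_{ij}=\ip{A}{Z'}\le1/L.
\]
Let $Z=Z_+-Z_-$ be the spectral decomposition into positive and negative parts. Take $W=\sqrt L\diag(w)$, $\Sigma_1=Z_++W^2$, and $\Sigma_0=Z_-+W^2$.
\end{proof}

\begin{lemma}[Indistinguishability]\label{lem:tv}
Consider a sequential strategy that collects at most $m$ labels. Under the two Gaussian laws of Lemma~\ref{lem:dual}, the distributions of its data are within $m^2/L$ in total variation.
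\end{lemma}

\begin{proof}
Rescale the coordinates so that $W=I$, and fix the internal randomness of the strategy. We may assume that $m\le n$ and that exactly $m$ distinct labels are read. Let $\Delta=\Sigma_1-\Sigma_0$ and $\Sigma_t=\Sigma_0+t\Delta\succeq I$ for $t\in[0,1]$.

The vector $v\in\R^m$ of observed labels determines the list $S$ of queried indices. Let $G$ and $\Delta_S$ be the corresponding principal submatrices of $\Sigma_t$ and $\Delta$. Under $\cN(0,\Sigma_t)$, each new label has its usual Gaussian conditional law given the earlier ones. Hence $v$ has density
\[
p_t(v)=(2\pi)^{-m/2}(\det G)^{-1/2}\exp(-v^\top G^{-1}v/2).
\]
Moreover, $v^\top G^{-1}v$ is the sum of the $m$ squared standardized innovations, so it has mean $m$. Since $G\succeq I$ and $\|\Delta_S\|\le m/L$,
\[
|\partial_t\log p_t(v)|=\tfrac12\big|v^\top G^{-1}\Delta_SG^{-1}v-\tr(G^{-1}\Delta_S)\big|\le\frac m{2L}\big(v^\top G^{-1}v+m\big).
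\]
Thus $\int|\partial_tp_t|\le m^2/L$. Integrate over $t$.
\end{proof}

\begin{lemma}[A separating target]\label{lem:target}
Let $\Sigma_0,\Sigma_1\succeq0$ have trace at most $2$ and satisfy $\tr\Pi(\Sigma_1-\Sigma_0)\ge\eps$. Let $0<\tau\le\min\{\kappa-1,\eps/200\}$. There are a set $J$ and a unit vector $a\in V$ such that, for the scores
\begin{equation}\label{eq:kink}
g_i(t,y)=t+\tau\one\{i\in J\}\,t_+-y,
\end{equation}
the function $F$ is positively homogeneous and $1$-Lipschitz, and $\E_0F-\E_1F\ge\tau\eps/30$.
\end{lemma}

\begin{proof}
Let $s_{0i}$ and $s_{1i}$ be the standard deviations of $(\Pi y)_i$ under the two laws. Draw $\tilde a\sim\cN(0,\Pi(\Sigma_0+\Sigma_1)\Pi)$. Then $\tilde a\in V$, $\E\|\tilde a\|\le2$, and
\[
\E\sum_i|\tilde a_i|\,|s_{1i}-s_{0i}|\ge\frac1{\sqrt\pi}\sum_i|s_{1i}^2-s_{0i}^2|\ge\frac\eps{\sqrt\pi}>\frac\eps2.
\]
So some unit vector $a\in V$ has $\sum_i|a_i||s_{1i}-s_{0i}|\ge\eps/4$. Let $J=\{i:a_i(s_{1i}-s_{0i})>0\}$. Replacing $a$ by $-a$ if necessary, we get $\sum_{i\in J}a_i(s_{1i}-s_{0i})\ge\eps/8$.

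Write $\chi(\eta)_i=\one\{i\in J\}(\eta_i)_+$. The fitted values are the unique solution of $\eta^*=\Pi y-\tau\Pi\chi(\eta^*)$. Since $\chi$ is monotone and positively homogeneous, the map $y\mapsto\eta^*$ is $1$-Lipschitz and positively homogeneous. In particular, $\|\eta^*\|\le\|y\|$ and $\|\eta^*-\Pi y\|\le\tau\|y\|$. Therefore
\[
\big|F(y)-\ip{a}{y}+\tau\ip{a}{\chi(\Pi y)}\big|\le\tau^2\|y\|.
\]
The positive part of a $\cN(0,s^2)$ variable has mean $s/\sqrt{2\pi}$. Taking expectations gives
\[
\E_0F-\E_1F\ge\frac{\tau\eps}{8\sqrt{2\pi}}-2\sqrt2\,\tau^2\ge\frac{\tau\eps}{30}.\qedhere
\]
\end{proof}

\begin{lemma}[From intervals to tests]\label{lem:test}
Let $F$ be positively homogeneous and $1$-Lipschitz. Let $\Sigma_0,\Sigma_1$ have trace at most $2$, with $\E_0F-\E_1F\ge\gamma$ for some $\gamma\in(0,1]$. Suppose that a strategy estimates $F$ on the unit ball within $c\gamma^{4/3}$ with probability $0.8$. Then the data from $\lceil C\log(2/\gamma)\rceil$ independent runs have total variation distance at least $c\gamma^{4/3}$ under the two laws.
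\end{lemma}

\begin{proof}
Let $R=(300/\gamma)^{1/3}$. Run the strategy $k$ times on $y/R$, multiply the median output by $R$, and clip to $[-R,R]$. Call the result $\hat F$. We have $|F(y)|\le\|y\|$, and $\E\|y\|^4\le12$ under either law. Splitting on the event $\|y\|\le R$ gives
\[
\E|\hat F-F|\le cR\gamma^{4/3}+2Re^{-k/6}+24/R^3,
\]
where the middle term comes from Hoeffding's inequality. For a small enough $c$ and $k=\lceil C\log(2/\gamma)\rceil$, each term is at most $\gamma/12$. Hence $\E_0\hat F-\E_1\hat F\ge\gamma/2$, and the total variation distance is at least $\gamma/(4R)$.
\end{proof}

We now prove the theorem. Fix $0<L<\Lambda(\eps)$, and apply Lemmas~\ref{lem:dual} and~\ref{lem:target} with $\tau=c\eps$. The gap is $\gamma=c\eps^2$. Take a strategy with accuracy $c\eps^3$ and budget $n_b$, and abort it if it requests more than $10n_b$ labels. By Markov's inequality, it still succeeds with probability $0.8$. Lemmas~\ref{lem:tv} and~\ref{lem:test} give
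\[
\big(Cn_b\log(1/\eps)\big)^2/L\ge c\eps^{8/3}.
\]
Thus $n_b\ge c\eps^2\sqrt L$. Let $L$ increase to $\Lambda(\eps)$.

For the expectile loss, repeat each row $k=\lceil C/\eps\rceil$ times and use $\tau=(\kappa-1)/(k-1+\kappa)$ in the argument above. Given $\|y\|\le1$, label the copies of row $i$ as follows, for a large constant $Q$:
\begin{itemize}
\item the first copy gets $0$ if $i\in J$, and $Q$ otherwise;
\item the next $k-2$ copies get $Q+y_i(k-1+\kappa)/(k-2)$;
\item the last copy gets $-(k-1-\one\{i\in J\})Q/\kappa$.
\end{itemize}
For $|t|\le1$, the expectile scores of these copies add up to $k-1+\kappa$ times the score \eqref{eq:kink}. Since $\|\eta^*\|\le1$, the two problems have the same fit. Take as predictions the labels that correspond to $y=0$. The prediction error then has norm at most $C\sqrt k$, and the normalized repetition of $a$ gives the target $\sqrt kF(y)$. Each label reveals at most one $y_i$. Expectile regression is scale equivariant, so a strategy for it yields a strategy for $F$ with the same budget and, up to a constant, the same accuracy. \qed

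\subsection{Proof of Proposition \ref{prop:exponent}}

We use the following criterion here and in the proof of Proposition~\ref{prop:designs}.

\begin{lemma}\label{lem:flat}
Let $U$ be a $k\times k'$ matrix with orthonormal rows and entries $\pm1/\sqrt{k'}$. If a submatrix of $\Pi$ is within $\alpha/4$ of $\alpha U$ in spectral norm, then $\Lambda(\alpha/4)\ge\alpha\sqrt k/2$.
\end{lemma}

\begin{proof}
Let $\|B-\Pi\|\le\alpha/4$, and let $B'$ be the corresponding submatrix of $B$. Then $\|B'-\alpha U\|\le\alpha/2$. Since $U$ has nuclear norm $k$,
\[
\alpha k/2\le\ip{B'}{U}\le\sum_{i,j}|B'_{ij}|/\sqrt{k'}\le\sqrt k\,\absnorm{B}.\qedhere
\]
\end{proof}

Let $T\ge2$, let $q$ be a power of two, and let $H$ be the orthogonal $q\times q$ Hadamard matrix. Let $H_t$ act as $H$ on the $t$th factor of $(\R^q)^{\otimes T}$. The parameter is $(\theta_0,\dots,\theta_T)$, with each $\theta_t$ in this space. The fitted values are the $2T$ blocks $\theta_t\pm H_t\theta_{t-1}$, for $1\le t\le T$. The cross terms cancel in $X^\top X$, which is therefore diagonal with entries at least $2$. Hence $\Lambda(0)\le\absnorm{X}^2\le Cq$.

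Put $\omega=\sqrt\kappa$. Form $X'$ by multiplying the blocks with a minus sign by $\sqrt\omega$. A problem on $X'$ with condition number $\omega$ is a problem on $X$ with condition number $\kappa$: on the rescaled rows, replace the score $g_i(t,y)$ by $\sqrt\omega\,g_i(\sqrt\omega\,t,y)$. The normalization of the target changes by at most a constant. It thus suffices to bound the label complexity of $X'$.

Let $O_t=H_t\cdots H_1$ and $O_0=I$, and substitute $\theta_t=O_t\phi_t$. The blocks of $X'\theta$ become $O_t(\phi_t+\phi_{t-1})$ and $\sqrt\omega\,O_t(\phi_t-\phi_{t-1})$. So the block of the hat matrix of $X'$ that links the last and first plus blocks is $\alpha H_T\cdots H_2$, where
\[
\alpha=(e_T+e_{T-1})^\top G^{-1}(e_1+e_0).
\]
Here $G$ is tridiagonal, with off-diagonal entries $1-\omega<0$ and diagonal entries $2(1+\omega)$, halved at the two ends. Its Neumann series shows that $G^{-1}$ is entrywise nonnegative and that $(G^{-1})_{T0}\ge(\omega-1)^T/(2+2\omega)^{T+1}$. Thus $c^T\le\alpha\le1$.

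The block contains $\alpha H^{\otimes(T-1)}$ as a submatrix. Lemma~\ref{lem:flat} and Theorem~\ref{thm:lower} give $N(c^T)\ge c^Tq^{(T-1)/4}$, which is at least $q^{T/16}$ for $q\ge C$. Take $q$ proportional to $L$ and $T$ proportional to $\log(1/\eps)$. \qed

\subsection{Proof of Theorem \ref{thm:glm}}

Write $h=\psi''(0)$. The only unknown in $\cL$ is the vector $\E[x(Y-\psi'(0))]$. Its empirical version from $m$ samples has mean squared error at most $8d/m$. Substitute it into $\cL$ and minimize over the unit ball. By strong convexity, the error in $\theta^*$ is at most $1/\mu$ times the error in this vector. If $\psi$ is quadratic, then $\theta_1^*$ is the mean of $e_1^\top(\nabla^2\cL)^{-1}x(Y-\psi'(0))$, whose variance is at most $8/\mu^2$. This proves (a). We prove (b) in four steps.

\paragraph{Two priors}
Take a real even function of unit $L^2$ norm whose Fourier transform is smooth and supported in $[-1/4,1/4]$, and let $p$ be its square. Then $p$ is a probability density with Fourier transform supported in $[-1/2,1/2]$. It is entire and decays rapidly on horizontal strips. By Plancherel's theorem,
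\begin{equation}\label{eq:pw}
\int|p(u+\mathrm iv)|\,du\le e^{|v|/2}.
\end{equation}
Since $\int p(z)\cos z\,dz=0$, the functions $p_\pm(z)=p(z)(1\pm\cos z)$ are probability densities.

There are $o\in\R$ and $\alpha>0$ for which
\[
\gamma=\Big|\int\psi'(o+\alpha z)\,p(z)\cos z\,dz\Big|>0.
\]
Otherwise, the convolution of $\psi'$ with every dilate of $p(z)\cos z$ would vanish. The Fourier transform of $p(z)\cos z$ is nonzero at $\pm1$, so that of the tempered distribution $\psi'$ would be supported at the origin. Then $\psi'$ would be a Lipschitz polynomial, and $\psi$ would be quadratic.

\paragraph{The distribution}
Let $q=d-1$, and let $\tau,\rho>0$ be small. With probability $1-\tau\rho^2$, draw $x$ uniformly from $\{\pm1\}^d$. Otherwise, set $x=v_j/\rho$ for a uniform $j\in\{1,\dots,q\}$, where $v_j=e_1+\alpha\sqrt q\,e_{j+1}$. Given $z\in\R^q$, let $\vartheta^0=(o,z/\sqrt q)$. On the cube, $Y$ takes its larger value with probability $\sigma(\rho\,x^\top\vartheta^0)$, where $\sigma(t)=1/(1+e^{-t})$. At the points $v_j/\rho$, its two values are equally likely.

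We have $\frac1q\sum_jv_jv_j^\top\preceq(1+\alpha^2)I$, so $\E[xx^\top]\preceq2I$ for small $\tau$. For $x$ uniform on the cube and a unit vector $u$, we have $\E(x^\top u)^4\le3$. If $\|\theta\|\le1$, the Cauchy--Schwarz and Chebyshev inequalities then give
\[
\E\big[(x^\top u)^2\one\{|x^\top\theta|\le4\}\big]\ge1-\sqrt3/4\ge1/2.
\]
Hence $\nabla^2\cL\succeq\mu I$ on the unit ball once $\tau\rho^2\le1/2$.

\paragraph{The target separates the priors}
Draw the $z_j$ independently, all from $p_+$ or all from $p_-$. The mean of $\psi'(o+\alpha z_j)$ differs by $2\gamma$ between the two cases. For a suitable constant $R$ and $d\ge C$, the following event has probability at least $0.99$ in each case: $\|\vartheta^0\|\le R$, and $\frac1q\sum_j\psi'(o+\alpha z_j)$ is within $\gamma/4$ of its mean. We work on this event.

Define
\[
G(\vartheta)=\frac1q\sum_jv_j\big(\psi'(v_j^\top\vartheta)-\psi'(0)\big).
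\]
This map is $(1+\alpha^2)$-Lipschitz and vanishes at zero. We claim that, as $\rho\to0$,
\begin{equation}\label{eq:grad}
\rho^{-1}\nabla\cL(\rho\vartheta)=h(\vartheta-\vartheta^0)+\tau G(\vartheta)+o_\rho(1)
\end{equation}
in Euclidean norm, uniformly over $d$, $\tau\le1$, and $\|\vartheta\|\le2R$. The points $v_j/\rho$ contribute exactly $\tau G(\vartheta)$. On the cube, $\E[Y\mid x]=\psi'(0)+2h\tanh(\rho\,x^\top\vartheta^0/2)$. Both $\psi'(t)-\psi'(0)$ and $2h\tanh(t/2)$ have the form $ht+t\,e(t)$, with $e$ bounded and $e(t)\to0$ as $t\to0$. By the fourth-moment bound, the rescaled remainders tend to zero in $L^2$, uniformly. Bessel's inequality $\|\E[x\zeta]\|\le\|\zeta\|_{L^2}$ on the cube now gives \eqref{eq:grad}.

At $\tilde\vartheta=\vartheta^0-(\tau/h)G(\vartheta^0)$, the right side of \eqref{eq:grad} has norm $O(\tau^2)+o_\rho(1)$. By strong convexity, the minimizer of $\cL$ over the unit ball is within $\|\nabla\cL(\rho\tilde\vartheta)\|/\mu$ of $\rho\tilde\vartheta$. For small $\rho$ it is an interior point, so it equals $\theta^*$ and the distribution is regular. Its first coordinate satisfies
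\[
\frac{\theta_1^*}\rho=o-\frac\tau h\cdot\frac1q\sum_j\big(\psi'(o+\alpha z_j)-\psi'(0)\big)+O(\tau^2)+o_\rho(1).
\]
Fix $\tau$, and then $\rho_0$, so that the two error terms total at most $\tau\gamma/(4h)$ for $\rho\le\rho_0$. Set $\rho=4h\eps/(\tau\gamma)$, which is at most $\rho_0$ for $\eps\le c$. Then $\theta_1^*$ is within $2\eps$ of one of two numbers that are $8\eps$ apart, according to the prior.

Take a strategy with accuracy $\eps$ and budget $n_b$, abort it if it requests more than $m=10n_b$ labels, and report which of the two numbers is closer to its output. This test errs with probability at most $0.21$ under each prior. Its acceptance probabilities under the two priors therefore differ by more than $1/2$.

\paragraph{The priors cannot be distinguished}
Fix all coordinates of $z$ but one, and let $A(\zeta)$ be the acceptance probability when that coordinate equals $\zeta$. It is a finite sum over transcripts. It depends on $\zeta$ only through label probabilities of the form $\sigma(\pm(t+\rho\zeta/\sqrt q))$ with $t$ real, whichever points are queried. For real $u$ and $|v|\le1$, we have $|1+e^{u+\mathrm iv}|\ge(1+e^u)\cos(v/2)$, and hence
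\[
|\sigma(u+\mathrm iv)|+|\sigma(-u-\mathrm iv)|\le1/\cos(v/2)\le e^{v^2}.
\]
Summing over the labels from the last query back to the first, we find that $A$ extends analytically to the strip $|v|\le\sqrt q/\rho$, where
\[
|A(u+\mathrm iv)|\le\exp(m\rho^2v^2/q).
\]
Take $v=8\log q$, which lies in the strip for $d\ge C$. Shift the contour by $\mathrm iv$ and apply \eqref{eq:pw}:
\[
\Big|\int A\,(p_+-p_-)\Big|\le2\Big|\int A(\zeta)p(\zeta)e^{\mathrm i\zeta}\,d\zeta\Big|\le2\exp\Big(\frac{m\rho^2v^2}q-\frac v2\Big).
\]
If $m\le q/(4\rho^2v)$, this is at most $2/q^2$. Switching the $q$ coordinates from $p_+$ to $p_-$ one at a time then changes the acceptance probability by at most $2/q$, a contradiction. Therefore $10n_b>q/(32\rho^2\log q)$, which proves (b). \qed

\subsection{Proof of Theorem \ref{thm:ind}}

We use the normalization from the proof of Theorem~\ref{thm:lower} and discard any zero rows of $X$. Let $D$ be the diagonal part of $\Pi$, and set
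\[
\Sigma_0=2D/d,\qquad\Sigma_1=(\Pi+D)/d.
\]
Both have trace $2$, and $\tr\Pi(\Sigma_1-\Sigma_0)=1-\frac1d\sum_i\Pi_{ii}^2\ge1/2$. Lemma~\ref{lem:target} gives a loss and a target with $\E_0F-\E_1F\ge2\gamma$, for a constant $\gamma\in(0,1]$.

Take an independent strategy for this problem with budget $n_b$ and a small constant accuracy. Repeat it as many times as Lemma~\ref{lem:test} requires for the gap $\gamma$. The set $S$ of all labeled points is still an independent sample, with probabilities $\pi_i$ whose sum $m$ is at most $Cn_b$. We modify $\Sigma_1$ to avoid the directions on which these probabilities concentrate.

Write $\Pi=QQ^\top$, where $Q\in\R^{n\times d}$ has orthonormal columns, and let $u_i$ be the normalized $i$th row of $Q$. The matrix $M=\sum_i\pi_iu_iu_i^\top$ has trace $m$. Put $\zeta=\gamma^2/2$, and let $P$ project onto the eigenvectors of $M$ with eigenvalue at most $m/(\zeta d)$. Its rank is at least $(1-\zeta)d$. Let $\Pi'=QPQ^\top$, let $D'\preceq D$ be its diagonal part, and set
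\[
\Sigma_1'=(\Pi'+2D-D')/d.
\]
This matrix also has trace $2$. For independent standard Gaussian vectors $\xi,\xi',\xi''$, the vectors
\[
\frac{\Pi\xi+D^{1/2}\xi'}{\sqrt d}\qquad\text{and}\qquad\frac{\Pi'\xi+D^{1/2}\xi'+(D-D')^{1/2}\xi''}{\sqrt d}
\]
have covariances $\Sigma_1$ and $\Sigma_1'$. Their mean squared distance is at most $2\zeta=\gamma^2$. Since $F$ is $1$-Lipschitz, its means under $\Sigma_0$ and $\Sigma_1'$ differ by at least $\gamma$. By Lemma~\ref{lem:test}, the two laws of $(S,y_S)$ are at total variation distance at least $c$.

On the other hand, $\Sigma_0^{-1/2}\Sigma_1'\Sigma_0^{-1/2}=I+E\succeq I/2$, where $E_{ii}=0$ and $E_{ij}=u_i^\top Pu_j/2$ for $i\ne j$. Since $t-\log(1+t)\le t^2$ for $t\ge-1/2$, the Kullback--Leibler divergence between the two laws is at most
\[
\frac12\,\E\|E_S\|_F^2\le\frac18\sum_{i,j}\pi_i\pi_j(u_i^\top Pu_j)^2=\frac18\tr(PMPM)\le\frac{m^2}{8\zeta d}.
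\]
Pinsker's inequality gives $m\ge c\sqrt d$. \qed

\subsection{Proof of Proposition \ref{prop:designs}}

(a) A projection $P$ of rank $k$ has $\absnorm{P}\le\|P\|_F=\sqrt k$. Adding $k$ covariates adds a projection of rank at most $k$ to $\Pi$, and we add the same projection to $B$.

(b) The hat matrix averages within levels, so $|\Pi|=\Pi$.

(c) Theorem 1.5 of \cite{srs} states the following. If $A$ is the signed edge--vertex incidence matrix of a graph on $k$ vertices, and $W$ is a diagonal matrix of positive edge weights, then the projection $P=W^{1/2}A(A^\top WA)^+A^\top W^{1/2}$ satisfies $\absnorm{P}=O(\log^2k)$.

A pairwise-comparison design is an incidence matrix with repeated rows. So is a two-factor design, after changing the signs of the effects of one factor. Merging repeated rows into one weighted edge leaves $\absnorm{\Pi}$ unchanged. A graph whose incidence matrix has rank $d$ has at most $2d$ non-isolated vertices.

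(d) We use the noise operator, as is customary for estimating first-order Fourier weight \cite{mors}. Let $T_t$ be the symmetric stochastic matrix that independently keeps each factor with probability $t$ and otherwise resamples it uniformly. It multiplies interactions of order $k$ by $t^k$. Hence $B=T_0+(T_\eps-T_0)/\eps$ is the identity on constants and main effects, and multiplies interactions of order $k\ge2$ by $\eps^{k-1}$. So $\|B-\Pi\|\le\eps$ and $\absnorm{B}\le2/\eps$.

(e) We encode a circuit by sparse equations, in the spirit of \cite{kyng}. Let $q$ be a power of two. The fast Walsh--Hadamard transform computes $\sqrt qH\xi$ from $\xi\in\R^q$ using $O(q\log q)$ variables, linked by relations of the form $u+v=w$. Give each of three factors a level $0$ and one level for every variable. A row $(i,j,k)$ has fitted value $\alpha_i+\beta_j+\gamma_k$, and without loss of generality $\alpha_0=\beta_0=0$. The pool has two kinds of rows.
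\begin{itemize}
\item \emph{Heavy} rows, each repeated $L$ times: $(0,0,0)$; $(v,0,v)$ and $(0,v,v)$ for every variable $v$; and $(u,v,w)$ for every relation $u+v=w$.
\item \emph{Light} rows $(v,0,0)$, repeated $q$ times for every input $v$ and once for every output $v$.
\end{itemize}
The fitted values vanish on the heavy rows exactly when $\alpha_v=\beta_v=-\gamma_v$ for all levels $v$ and the $\alpha_v$ satisfy the relations.

The block of $\Pi$ on the light rows is a least-squares fit with a quadratic penalty, of weight $L$, on these constraints. As $L\to\infty$, it converges to the constrained fit. This is the projection onto $\{(J\xi,H\xi):\xi\in\R^q\}$, where $J$ repeats each coordinate $q$ times and divides by $\sqrt q$. Its output--input block is $\frac12HJ^\top$, and $HJ^\top$ is a $q\times q^2$ matrix with orthonormal rows and entries $\pm1/q$. For large $L$, Lemma~\ref{lem:flat} gives $\Lambda(1/8)\ge\sqrt q/4$. Since $q\le d\le Cq\log q$, the claim follows. \qed

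\end{document}
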